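# A global approximation scheme for bilevel ESG multi-portfolio selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

A financial firm sets one ESG incentive for each of its accounts, and the accounts, coupled by market impact, respond with a Nash equilibrium. The algorithm known for this bilevel problem reaches stationary points of a relaxation with tolerance $\epsilon$. We show that the relaxation can be solved globally, within any fixed additive error, in randomized time $(1/\epsilon)^{O(1/\epsilon)}$ times a fixed polynomial in the input size. We assume polyhedral portfolio sets, bounded total transaction costs and scores, and incentives limited by a bounded cap and a fixed number of budget constraints. The exponent is optimal under the Gap Exponential Time Hypothesis (Gap-ETH). We then allow account-specific symmetric positive semidefinite impact matrices, so that no potential need exist, and compute an $\epsilon$-equilibrium that is nearly as good for the firm as the best exact one. If the game is monotone, the degree of the polynomial is still independent of $\epsilon$. Without monotonicity, and for long-only portfolios, degree $O(1/\epsilon^2)$ is sufficient and, under Gap-ETH, cannot be improved.

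**Keywords** Multi-portfolio selection · ESG incentives · Bilevel optimization · Nash equilibrium problems · Approximation schemes

**Mathematics Subject Classification** 90C26 · 90C33 · 91A65 · 68W25 · 91G10

## 1 Introduction

Asset managers increasingly answer for the Environmental, Social and Governance (ESG) profile of the money they manage. That money belongs to clients with their own preferences, so a firm can influence the overall profile but cannot dictate it. The clients' choices are also interdependent, because their trades are executed together and move prices (O'Cinneide et al. 2006; Yang et al. 2013; Lampariello et al. 2021).

Cesarone et al. (2023) model this situation as a bilevel program. The firm gives each of $N$ accounts its own incentive, and the accounts play a potential game over $K$ assets. Those authors relax the equilibrium condition by a tolerance $\epsilon$ and give a sequential convex approximation method whose limit points are KKT points. They leave for future work games without a potential or a unique equilibrium, and richer upper-level objectives.

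A KKT point carries no guarantee on the ESG score, and neither do the stationary points sought by hypergradient methods (Grontas et al. 2023). The global techniques we know of suffer from the dimension. A grid on the incentives is exponential in $N$. A grid on the aggregate trade, as used for equilibrium computation by Kearns and Mansour (2002) and Cummings et al. (2015), is exponential in $K$. Enumerating sparse approximations of the aggregate (Lipton et al. 2003; Barman 2015) gives a polynomial whose degree grows with the accuracy. Javaudin et al. (2022) allocate personalized incentives near-optimally at large scale, but their individuals do not interact.

We show that neither $N$ nor $K$ has to enter the exponential part of the cost. The market prices at an optimal solution can be recovered from a small random sample of accounts, once their incentives have been guessed. Given the prices, choosing the other incentives is almost a convex problem.

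To state the results, normalize the total budget, the scores, the incentives and the impact coefficients to be at most one. Let the portfolio sets be polytopes in the unit simplex, and let the incentives obey a cap and a fixed number of budget constraints. Fix the additive error allowed in the firm's objective. Then:

- The relaxed problem of Cesarone et al. is solved globally in randomized time $(1/\epsilon)^{O(1/\epsilon)}$ times a fixed polynomial (Theorem 3.3 and Corollary 3.4). The lower-level solution need not be unique, and the objective may include the firm's payments. Corollary 3.5 gives three settings in which the guarantee holds at exact equilibria.
- For monotone games with account-specific symmetric impact matrices, an $\epsilon$-equilibrium nearly as good as the best exact one is found in randomized time $(1/\epsilon)^{O(1/\epsilon^4)}$ times a fixed polynomial (Theorem 4.2).
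- Without monotonicity, the same task takes time $(K/\epsilon)^{O(1/\epsilon^2)}$ times a fixed polynomial (Theorem 4.3).
- Under Gap-ETH, the exponents $1/\epsilon$ and $1/\epsilon^2$ are optimal, and $K$ cannot be removed from the base in the last case (Theorem 5.1).

These are complexity results. The constants are large, and we make no claim about practical speed.

Several ingredients are borrowed. Guessing a solution on a random sample is the exhaustive sampling of Arora et al. (1999). Our analysis of the sample is the stability argument of Bousquet and Elisseeff (2002) and Shalev-Shwartz et al. (2010). Fixing the aggregate, convexifying and rounding follows Cummings et al. (2015); see also Aubin and Ekeland (1976) and Bonnans et al. (2023). The deterministic rounding is in the style of Ageev and Sviridenko (2004).

Section 2 presents the model. Section 3 treats a common impact matrix, and Sect. 4 treats games without a potential. Section 5 proves the lower bounds, and Sect. 6 concludes.

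## 2 Problem model

### 2.1 A single-leader multi-follower framework

Account $\nu\in\{1,\dots,N\}$ has a budget $b^\nu>0$ and current positions $v^\nu$. It chooses a portfolio $y^\nu$ in a nonempty convex compact set $Y_\nu\subset\mathbb R^K$, and we put $Y=\prod_\nu Y_\nu$. Given its incentive $\tau^\nu$, it minimizes

$$
\theta_\nu(\tau^\nu,y)\triangleq-b^\nu(\mu^\nu)^Ty^\nu+\frac{\rho^\nu}{2}(b^\nu)^2(y^\nu)^T\Sigma^\nu y^\nu+b^\nu(y^\nu-v^\nu)^T\Omega^\nu\sum_\lambda b^\lambda(y^\lambda-v^\lambda)-\tau^\nu b^\nu ESG^Ty^\nu .
$$

Here $\mu^\nu$ collects the expected returns, $\rho^\nu\ge0$ is the risk aversion and $ESG$ collects the assets' scores. The covariance matrix $\Sigma^\nu$ and the impact matrix $\Omega^\nu$ are symmetric positive semidefinite. Cesarone et al. (2023) consider a *common* impact matrix $\Omega^\nu=\Omega$. Account-specific matrices appear in Lampariello et al. (2021).

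The set $SOL(\tau)$ of Nash equilibria is nonempty and has a closed graph. The firm's problem is

$$
\text{minimize}_{\tau,y}\ F(\tau,y)\quad\text{s.t.}\quad\tau\in T,\ y\in SOL(\tau),\tag{1}
$$

and its optimal value is $F^*$. We measure the failure of equilibrium by the Nash gap

$$
\mathcal N(\tau,y)\triangleq\sum_\nu\Big[\theta_\nu(\tau^\nu,y)-\min_{x\in Y_\nu}\theta_\nu(\tau^\nu,x,y^{-\nu})\Big].
$$

Put $B=\sum_\nu b^\nu$ and $w_\nu=b^\nu/B$. Define the score and the pooled trade by

$$
s(x)=B\,ESG^Tx,\qquad S(y)=\sum_\nu w_\nu s(y^\nu),\qquad u(y)=\sum_\nu w_\nu(y^\nu-v^\nu).
$$

We use the semi-inner products $\langle x,x'\rangle_\nu=B^2x^T\Omega^\nu x'$ and $\langle\cdot,\cdot\rangle=\sum_\nu w_\nu\langle\cdot,\cdot\rangle_\nu$, with seminorms $\|\cdot\|_\nu$ and $\|\cdot\|$. They all coincide for a common impact matrix. The following conditions hold throughout.

**Assumption A**

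- (A1) $T=\{\tau\in[0,\bar\tau]^N: A\tau\le a\}$, where $\bar\tau>0$, $A\in\mathbb R_+^{q\times N}$ and $a\in\mathbb R^q_+$.
- (A2) Positive numbers $\Delta$ and $\omega$ are given such that $0\le s(x)\le\Delta$ and $\|x-v^\nu\|_\lambda^2\le\omega$ for all $\nu,\lambda$ and $x\in Y_\nu$.
- (A3) $F(\tau,y)=\sum_\nu w_\nu F_\nu(\tau^\nu,y^\nu)$. Each $F_\nu(t,x)$ is continuous, takes values in $[-\Delta,0]$, is nondecreasing in $t$, and is convex and continuously differentiable in $x$.

The number $\omega$ bounds the total transaction costs. For long-only portfolios and nonnegative scores, one may take $\Delta=B\max_kESG_k$ and $\omega=4B^2\max_{\lambda,k}\Omega^\lambda_{kk}$.

The objective of Cesarone et al. is $F=-S$. Condition (A3) also covers the *net benefit* objective $F_\nu(t,x)=-(1-t/\bar\tau)s(x)$, in which the firm values a unit of score at $\bar\tau$ and deducts what it pays.

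### 2.2 A price-based formulation

Let

$$
f_\nu(t,x)\triangleq-B(\mu^\nu)^Tx+\frac{\rho^\nu}{2}Bb^\nu x^T\Sigma^\nu x-t\,s(x)+\frac{w_\nu}{2}\|x-v^\nu\|_\nu^2 .
$$

An estimate $z\in\mathbb R^K$ of the pooled trade fixes the prices that each account faces. The corresponding optimal value and regret are

$$
\psi_\nu(t,z)\triangleq\min_{x\in Y_\nu}\{f_\nu(t,x)+\langle z,x-v^\nu\rangle_\nu\},\qquad r_\nu(t,x,z)\triangleq f_\nu(t,x)+\langle z,x-v^\nu\rangle_\nu-\psi_\nu(t,z).
$$

For $\kappa>0$, put

$$
R(\tau,y,z)\triangleq\sum_\nu w_\nu r_\nu(\tau^\nu,y^\nu,z),\qquad G_\kappa(\tau,y,z)\triangleq R(\tau,y,z)+\frac\kappa2\|u(y)-z\|^2 .
$$

For a common impact matrix, we also define

$$
p(\tau,y)\triangleq\sum_\nu w_\nu f_\nu(\tau^\nu,y^\nu)+\frac12\|u(y)\|^2,\qquad D(\tau,z)\triangleq\sum_\nu w_\nu\psi_\nu(\tau^\nu,z)-\frac12\|z\|^2,
$$

and $\phi(\tau)\triangleq\min_{y\in Y}p(\tau,y)$. Up to a constant, $p$ is the potential used by Cesarone et al.

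**Proposition 2.1** *Let $y\in Y$.*

*(i) $\mathcal N(\tau,y)\le R(\tau,y,u(y))$, and $y\in SOL(\tau)$ if and only if $R(\tau,y,u(y))=0$.*

*(ii) $|R(\tau,y,z)-R(\tau',y,z')|\le\Delta\|\tau-\tau'\|_\infty+2\sqrt\omega\,\|z-z'\|$.*

*(iii) For a common impact matrix, $SOL(\tau)=\arg\min_Yp(\tau,\cdot)$, $\phi(\tau)=\max_zD(\tau,z)$, and*

$$
p(\tau,y)-D(\tau,z)=G_1(\tau,y,z).\tag{2}
$$

*Proof* For $x\in Y_\nu$ and $d=x-y^\nu$, direct expansion gives

$$
\theta_\nu(\tau^\nu,x,y^{-\nu})-\theta_\nu(\tau^\nu,y)=w_\nu\Big[f_\nu(\tau^\nu,x)-f_\nu(\tau^\nu,y^\nu)+\langle u(y),d\rangle_\nu+\frac{w_\nu}2\|d\|_\nu^2\Big].
$$

Dropping the last term proves the inequality in (i). That term has zero gradient at $d=0$. Hence $y^\nu$ is a best response exactly when it minimizes the convex function $f_\nu(\tau^\nu,\cdot)+\langle u(y),\cdot\rangle_\nu$, which completes (i).

For (ii), write $r_\nu(t,x,z)$ as the maximum over $x'\in Y_\nu$ of $f_\nu(t,x)-f_\nu(t,x')+\langle z,x-x'\rangle_\nu$. Then use (A2) and $\sum_\nu w_\nu\|z-z'\|_\nu\le\|z-z'\|$.

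For (iii), we have $\nabla_{y^\nu}p=\nabla_{y^\nu}\theta_\nu$ and $p(\tau,\cdot)$ is convex, so the equilibria are its minimizers. Identity (2) follows by expanding the square. Its right-hand side is nonnegative, and vanishes when $y\in SOL(\tau)$ and $z=u(y)$. □

For a common impact matrix, the relaxed problem of Cesarone et al. reads

$$
\text{minimize}_{\tau,y}\ F(\tau,y)\quad\text{s.t.}\quad\tau\in T,\ y\in Y,\ p(\tau,y)\le\phi(\tau)+\epsilon.\tag{$P_\epsilon$}
$$

Its optimal value is $F^*_\epsilon$, and $F_0^*=F^*$.

**Remark 2.1** Cesarone et al. allow any convex compact $T$, but some restriction such as (A1), with $q$ fixed, is needed. Take $\Omega=0$ and one risk-neutral account of budget $1/N$ for each vertex of a graph. Impose $\tau^\nu+\tau^\lambda\le1$ on the edges. Offer one asset with score $1$ and return $-3/4$, and one with score and return $0$.

The accounts with $\tau^\nu>1/2$ form an independent set, and the others lose at least $1/4$ per unit of score. The optimal score in $(P_\epsilon)$ is therefore within $4\epsilon$ of the largest density of an independent set. That density is NP-hard to approximate within some additive constant (Papadimitriou and Yannakakis 1991; Arora et al. 1998).

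## 3 How to solve the problem globally

We restrict the incentives to a grid $\Lambda=\{0,h,2h,\dots\}\cap[0,\bar\tau]$ with $L$ points. A *grid pair* is an element of $(T\cap\Lambda^N)\times Y$. We measure effort by the number of convex programs solved. Each program has size polynomial in $N$, $K$, $L$, $q$ and the sample size, and is followed by a polynomial number of arithmetic operations.

### 3.1 From prices to incentives

The first result does not require a common impact matrix.

**Proposition 3.1** *Let $m\ge1$ be an integer, $\kappa>0$, $\gamma\ge0$ and $\|z\|^2\le\omega$. There is a procedure that solves at most $NL+L^m$ convex programs and either fails or returns $(\tau',y')\in T\times Y$ with*

$$
G_\kappa(\tau',y',z)\le\gamma+5(q+1)\kappa\omega/m .
$$

*If a grid pair $(\tau,y)$ satisfies $G_\kappa(\tau,y,z)\le\gamma$, the procedure does not fail, and $F(\tau',y')\le F(\tau,y)+(q+1)\Delta/m$.*

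*Proof* First compute $\psi_\nu(t,z)$, and a portfolio attaining it, for every $\nu$ and $t\in\Lambda$.

*Convexification.* Let account $\nu$ mix the incentives $t\in\Lambda$ with weights $\pi_{\nu t}\ge0$ summing to one, and hold a portfolio $x_{\nu t}\in Y_\nu$ for each $t$. Put $u_\nu=\sum_t\pi_{\nu t}(x_{\nu t}-v^\nu)$ and consider

$$
\begin{aligned}
\text{minimize}\quad&\sum_{\nu,t}w_\nu\pi_{\nu t}F_\nu(t,x_{\nu t})\\
\text{s.t.}\quad&H\triangleq\sum_{\nu,t}w_\nu\pi_{\nu t}r_\nu(t,x_{\nu t},z)+\frac\kappa2\Big\|\sum_\nu w_\nu u_\nu-z\Big\|^2\le\gamma,\\
&A\Big(\sum_t\pi_{\nu t}\,t\Big)_{\nu=1}^N\le a .
\end{aligned}\tag{3}
$$

The perspective of a convex function is convex. So (3) is a convex program, with compact feasible set, in the variables $\pi_{\nu t}$ and $\pi_{\nu t}x_{\nu t}$.

Call an account *large* if $w_\nu>1/m$, and *small* otherwise. There are fewer than $m$ large accounts. For each way of giving every large account a single incentive, solve (3) with their weights fixed accordingly. Fail if all these programs are infeasible, and otherwise keep the best solution. A grid pair as in the statement is feasible for one of the programs, so the value found is at most $F(\tau,y)$.

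*Rounding.* Freeze the portfolios $x_{\nu t}$. Call an account *fractional* if it has at least two positive weights; such an account is small. Define

$$
\Phi(\pi)\triangleq H-\frac{\kappa(q+2)}2\sum_{\nu\text{ small}}w_\nu^2\|u_\nu\|^2 .
$$

While there are at least $q+2$ fractional accounts, choose $q+2$ of them, and two positive weights in each. Shifting mass within these pairs gives a $(q+2)$-dimensional space of directions. Some nonzero direction leaves the objective and the $q$ budget rows unchanged.

Let $d_\nu$ be the rate of change of $u_\nu$ in this direction. Along it, $\Phi$ is quadratic with leading coefficient

$$
\frac\kappa2\Big(\Big\|\sum_\nu w_\nu d_\nu\Big\|^2-(q+2)\sum_\nu w_\nu^2\|d_\nu\|^2\Big).
$$

This is nonpositive by the Cauchy–Schwarz inequality, since at most $q+2$ of the $d_\nu$ are nonzero. Hence $\Phi$ is no larger at one endpoint of the segment on which the weights stay nonnegative. Move to that endpoint, where one more weight vanishes.

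After at most $NL$ moves, at most $q+1$ accounts are fractional. We have $0\le\|u_\nu\|^2\le\omega$ and $\sum_{\nu\text{ small}}w_\nu^2\le1/m$, so $H$ has increased by at most $(q+1)\kappa\omega/m$.

Finally, give each remaining fractional account the lowest incentive in its support, and a portfolio of zero regret for that incentive. The incentives lie in $T$ because $A\ge0$. The regret term does not increase, and the objective increases by at most $(q+1)\Delta/m$. The pooled trade moves by at most $2\sqrt\omega(q+1)/m$ and stays within $2\sqrt\omega$ of $z$. So the quadratic term increases by at most $4(q+1)\kappa\omega/m$. □

### 3.2 From a sample of accounts to prices

For the rest of this section the impact matrix is common. Draw $\nu_1,\dots,\nu_m$ independently, choosing $\nu$ with probability $w_\nu$. For incentives $t_1,\dots,t_m$, the *pilot problem* is the convex program

$$
\text{minimize}_{x_i\in Y_{\nu_i}}\quad\frac1m\sum_{i=1}^mf_{\nu_i}(t_i,x_i)+\frac12\Big\|\frac1m\sum_{i=1}^m(x_i-v^{\nu_i})\Big\|^2.\tag{4}
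$$

Let $\hat z=\frac1m\sum_i(x_i-v^{\nu_i})$ be the mean trade at a minimizer. Here and below, minimizers are selected by a fixed rule.

**Proposition 3.2** *For every fixed $\tau$, the choice $t_i=\tau^{\nu_i}$ gives $\mathbb E[\phi(\tau)-D(\tau,\hat z)]\le2\omega/m$.*

*Proof* We omit the incentives from the notation and put $\hat D(z)=\frac1m\sum_i\psi_{\nu_i}(z)-\frac12\|z\|^2$. By the optimality conditions of (4), every $x_i$ has zero regret at $\hat z$. Identity (2), written for the pilot problem, then gives

$$
\hat D(\hat z)-\hat D(z)\ge\tfrac12\|\hat z-z\|^2\quad\text{for all }z.\tag{5}
$$

Replace $\nu_i$ by an independent copy, obtaining $\hat D_i$ and $\hat z_i$. Each $\psi_\nu$ is $\sqrt\omega$-Lipschitz, so $\hat D-\hat D_i$ is $(2\sqrt\omega/m)$-Lipschitz. Adding (5) at $z=\hat z_i$ to its counterpart for $\hat D_i$ at $z=\hat z$ yields

$$
\|\hat z-\hat z_i\|^2\le\frac{2\sqrt\omega}m\|\hat z-\hat z_i\| .
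$$

Thus $\|\hat z-\hat z_i\|\le2\sqrt\omega/m$. Since $\hat z_i$ is independent of $\nu_i$ and has the law of $\hat z$,

$$
\mathbb E\,\psi_{\nu_i}(\hat z)\le\mathbb E\,\psi_{\nu_i}(\hat z_i)+\frac{2\omega}m=\mathbb E\sum_\nu w_\nu\psi_\nu(\hat z)+\frac{2\omega}m .
$$

Averaging over $i$ gives $\mathbb E\hat D(\hat z)\le\mathbb ED(\hat z)+2\omega/m$. On the other hand, if $z^*$ maximizes $D$, then $\mathbb E\hat D(\hat z)\ge\mathbb E\hat D(z^*)=\phi(\tau)$. □

The estimate concerns a single $\tau$, and the dimension does not appear in it. This suffices, because the optimal $\tau$ does not depend on the sample.

### 3.3 The algorithm

Given $\epsilon\ge0$, $\delta>0$ and $\eta\in(0,1)$, set

$$
h=\frac\delta{4\Delta},\qquad m=\Big\lceil(q+1)\max\Big\{\frac{18\omega}\delta,\frac2\eta\Big\}\Big\rceil,\qquad\gamma=\epsilon+\frac\delta4+\frac{4\omega}m .
$$

**Step 1** Draw $\nu_1,\dots,\nu_m$.

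**Step 2** For each $(t_1,\dots,t_m)\in\Lambda^m$, solve (4) and apply Proposition 3.1 with $z=\hat z$ and $\kappa=1$.

**Step 3** Among the pairs found, and one pair $(0,y)$ with $y\in SOL(0)$, return one that minimizes $F$.

**Theorem 3.3** *Let Assumption A hold with a common impact matrix. The algorithm solves $O(NL^{2m})$ convex programs, where $L\le1+4\bar\tau\Delta/\delta$. Its output is always feasible for $(P_{\epsilon+\delta})$. With probability at least $1/2$, it satisfies $F\le F^*_\epsilon+\eta\Delta$.*

*Proof* The count is immediate. By (2) and Proposition 3.1, every pair found in Step 2 satisfies

$$
p(\tau',y')-\phi(\tau')\le G_1(\tau',y',\hat z)\le\epsilon+\frac\delta4+\frac{9(q+1)\omega}m\le\epsilon+\frac{3\delta}4 .
$$

Let $(\tau^*,y^*)$ solve $(P_\epsilon)$, and round $\tau^*$ down to $\hat\tau\in\Lambda^N$. By (A1) and (A3), $\hat\tau\in T$ and $F(\hat\tau,y^*)\le F_\epsilon^*$. Moreover $0\le p(\hat\tau,\cdot)-p(\tau^*,\cdot)\le h\Delta$ on $Y$, so

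$$
p(\hat\tau,y^*)-\phi(\hat\tau)\le\epsilon+\delta/4 .
$$

One of the guesses in Step 2 is $t_i=\hat\tau^{\nu_i}$. For this guess, Proposition 3.2 and Markov's inequality give $\phi(\hat\tau)-D(\hat\tau,\hat z)\le4\omega/m$ with probability at least $1/2$. In that event, (2) shows that $G_1(\hat\tau,y^*,\hat z)\le\gamma$. Proposition 3.1 then returns a pair with $F\le F_\epsilon^*+\eta\Delta/2$. □

Repeating the algorithm $j$ times lowers the failure probability to $2^{-j}$. Trying all $N^m$ samples removes the randomness.

**Remark 3.1** Suppose that the data are rational, the $Y_\nu$ are polytopes, and $F$ is one of the two objectives of Sect. 2.1. The pilot and single-account problems are then convex quadratic programs, which are exactly solvable in polynomial time. The proof leaves room for errors of $\delta/4$ in the nonlinear constraint of (3) and of $\eta\Delta/2$ in its objective. The ellipsoid method achieves this accuracy in polynomial time (Grötschel et al. 1988). The count in Theorem 3.3 is thus a running time, up to a polynomial factor.

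The additional tolerance $\delta$ can be absorbed into the objective.

**Corollary 3.4** *Under the assumptions of Theorem 3.3, let $\epsilon>0$. With*

$$
N\Big(2+\frac{\bar\tau\Delta}{\eta\epsilon}\Big)^{O\left((q+1)(1+\omega/\epsilon)/\eta\right)}
$$

*convex programs, one finds a feasible point of $(P_\epsilon)$. With probability at least $1/2$, it is within $2\eta\Delta$ of the global optimum.*

*Proof* Run the algorithm with $(1-\eta)\epsilon$ in place of $\epsilon$, and with $\delta=\eta\epsilon$. Let $(\tau,y)$ solve $(P_\epsilon)$ and take $y^0\in SOL(\tau)$. By convexity, $(\tau,(1-\eta)y+\eta y^0)$ is feasible for $(P_{(1-\eta)\epsilon})$ and has value at most $F^*_\epsilon+\eta\Delta$. □

We can also obtain guarantees for what the accounts actually play. Parts (ii) and (iii) below adapt a device from contract theory that turns approximate incentive compatibility into exact compatibility (Dütting et al. 2021).

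**Corollary 3.5** *Under the assumptions of Theorem 3.3, run the algorithm with $\epsilon=0$ and let $(\tau,y)$ be its output. Each of the following holds with probability at least $1/2$.*

*(i) Let $F=-S$, and let the Hessian $Q$ of $p(\tau,\cdot)$ be positive definite, as in Cesarone et al. Put $\chi=\nabla S^TQ^{-1}\nabla S$, assumed positive, and $\delta=\eta^2\Delta^2/(2\chi)$. The unique equilibrium at $\tau$ has value at most $F^*+2\eta\Delta$.*

*(ii) Let $F=-S$, $\sigma>0$ and $\delta=\eta\sigma\Delta$. Every $y'\in SOL(\tau+\sigma\mathbf 1)$ satisfies $-S(y')\le F^*+2\eta\Delta$ and $\mathcal N(\tau,y')\le\sigma\Delta$.*

*(iii) Let $F$ be the net benefit objective, $T=[0,\bar\tau]^N$ and $\delta=\eta^2\bar\tau\Delta$. Put $\tau'=(1-\eta)\tau+\eta\bar\tau\mathbf 1\in T$. Every $y'\in SOL(\tau')$ satisfies $F(\tau',y')\le F^*+3\eta\Delta$.*

*Proof* Assume the event $F(\tau,y)\le F^*+\eta\Delta$. In (i), the equilibrium $y'$ satisfies $\frac12(y-y')^TQ(y-y')\le\delta$. Hence $|S(y)-S(y')|\le\sqrt{2\chi\delta}=\eta\Delta$.

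For the other parts, suppose that $y'$ minimizes $p(\tau,\cdot)+\sigma F(\tau,\cdot)$ over $Y$. Since $p(\tau,y')\ge p(\tau,y)-\delta$, we obtain

$$
F(\tau,y')\le F(\tau,y)+\delta/\sigma .
$$

In (ii), the minimized function is $p(\tau+\sigma\mathbf 1,\cdot)$, and the bound on $\mathcal N$ follows from Proposition 2.1. In (iii), it is $p(\tau',\cdot)$ for $\sigma=\eta\bar\tau$. It remains to note that $F(\tau',y')=(1-\eta)F(\tau,y')\le F(\tau,y')+\eta\Delta$. □

In (i) the exponent depends on the conditioning $\chi$, and in (ii) the incentives may leave $T$ by $\sigma$. Part (iii) has neither limitation.

## 4 Beyond potential games

We now allow account-specific matrices $\Omega^\nu$. Given $\eta\in(0,1)$ and $0<\epsilon\le\omega$, we seek $(\tau,y)\in T\times Y$ with

$$
\mathcal N(\tau,y)\le\epsilon,\qquad F(\tau,y)\le F^*+\eta\Delta.\tag{6}
$$

The condition $\epsilon\le\omega$ is harmless, because $\omega$ is only an upper bound. For a common impact matrix and $F=-S$, Corollary 3.5(ii) achieves (6) with an exponent linear in $1/\epsilon$.

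**Proposition 4.1** *Let $\|z\|^2\le\omega$. Apply Proposition 3.1 with $\kappa=8\omega/\epsilon$, $\gamma=3\epsilon/8$, and with $m$ replaced by*

$$
m'=\big\lceil(q+1)\max\{160\,\omega^2/\epsilon^2,\ 4/\eta\}\big\rceil .
$$

*Any returned pair has $\mathcal N\le7\epsilon/8$. If a grid pair $(\hat\tau,\tilde y)$ satisfies*

$$
R(\hat\tau,\tilde y,u(\tilde y))\le\frac\epsilon4,\qquad\|z-u(\tilde y)\|\le\frac\epsilon{32\sqrt\omega},\tag{7}
$$

*then a pair is returned, and its value is at most $F(\hat\tau,\tilde y)+\eta\Delta/4$.*

*Proof* For every real $x$ we have $2\sqrt\omega\,x\le\frac\kappa2x^2+\frac\epsilon4$. By Proposition 2.1, it follows that $\mathcal N\le G_\kappa+\epsilon/4$. A returned pair has $G_\kappa\le3\epsilon/8+\epsilon/4$, which proves the first claim. Under (7),

$$
G_\kappa(\hat\tau,\tilde y,z)\le\frac\epsilon4+\frac\epsilon{16}+\frac\epsilon{256}\le\gamma,
$$

and the second claim follows from Proposition 3.1. □

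It remains to produce a short list of vectors that contains a suitable $z$.

### 4.1 Monotone games

The game is *monotone* if the map $\mathcal A_\tau=(\nabla_{y^\nu}\theta_\nu)_\nu$ is monotone on $Y$. This property does not depend on $\tau$; see Lampariello et al. (2021) for sufficient conditions. Explicitly,

$$
\mathcal A_\tau(y)^Td=\sum_\nu w_\nu\big[\nabla_xf_\nu(\tau^\nu,y^\nu)^Td^\nu+\langle u(y),d^\nu\rangle_\nu\big].
$$

Reweighting a sample of accounts need not preserve monotonicity, so we do not use a pilot game. We instead simulate a stochastic proximal method on all accounts, for all their possible incentives, and guess one incentive per iteration. The estimates are of the kind used by Nemirovski et al. (2009).

**Theorem 4.2** *Let Assumption A hold and let the game be monotone. With probability at least $1/2$, a pair satisfying (6) is found by solving*

$$
N\Big(2+\frac{\bar\tau\Delta}{\eta\epsilon}\Big)^{O\left((q+1)\,\omega^4/(\eta^2\epsilon^4)\right)}
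$$

*convex programs.*

*Proof* Set

$$
\sigma=\frac\epsilon{8\Delta},\qquad h=\frac{\eta\epsilon}{32\Delta},\qquad\alpha=\frac{\eta\epsilon}{32\omega}\le1 .
$$

Define the seminorms $[x]_\nu^2=\|x\|_\nu^2+\|x\|^2$ and $[\![d]\!]^2=\sum_\nu w_\nu[d^\nu]_\nu^2$, and the regularized costs

$$
g_\nu(t,x)=f_\nu(t,x)+\sigma F_\nu(t,x)+\frac\alpha2[x-v^\nu]_\nu^2 .
$$

*A regularized target.* Let $(\tau^*,y^*)$ solve (1), and round $\tau^*$ down to $\hat\tau\in\Lambda^N$. Let $\tilde{\mathcal A}$ be the map $\mathcal A_{\hat\tau}$ with each $f_\nu$ replaced by $g_\nu$. It is continuous, and strongly monotone with modulus $\alpha$ for $[\![\cdot]\!]$. Let $\tilde y$ solve the variational inequality for $\tilde{\mathcal A}$ on $Y$.

Each $\tilde y^\nu$ minimizes $g_\nu(\hat\tau^\nu,\cdot)+\langle u(\tilde y),\cdot\rangle_\nu$ on $Y_\nu$. The difference $g_\nu-f_\nu$ varies by at most $\sigma\Delta+\alpha\omega$ on this set. Therefore

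$$
R(\hat\tau,\tilde y,u(\tilde y))\le\sigma\Delta+\alpha\omega\le\epsilon/4 .
$$

By monotonicity, and because $y^*\in SOL(\tau^*)$,

$$
\mathcal A_{\hat\tau}(\tilde y)^T(y^*-\tilde y)\le\mathcal A_{\hat\tau}(y^*)^T(y^*-\tilde y)\le h\Delta .
$$

Testing the variational inequality at $y^*$ and using convexity of the added terms, we get

$$
0\le h\Delta+\sigma\big[F(\hat\tau,y^*)-F(\hat\tau,\tilde y)\big]+\alpha\omega .
$$

Hence $F(\hat\tau,\tilde y)\le F^*+\eta\Delta/2$.

*The simulation.* Draw $\nu_1,\dots,\nu_{2m}$ independently with probabilities $w_\nu$. For each guess $(t_1,\dots,t_{2m})\in\Lambda^{2m}$, start from fixed points $x_1^\nu(t)\in Y_\nu$. For $i=1,\dots,m$, put $z_i=x_i^{\nu_i}(t_i)-v^{\nu_i}$ and compute, for all $\nu$ and $t\in\Lambda$,

$$
x_{i+1}^\nu(t)\in\arg\min_{x\in Y_\nu}\Big\{g_\nu(t,x)+\langle z_i,x\rangle_\nu+\frac{\alpha i}2[x-x_i^\nu(t)]_\nu^2\Big\}.\tag{8}
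$$

Then apply Proposition 4.1 to

$$
z=\frac1m\sum_{i=m+1}^{2m}\big(x_{m+1}^{\nu_i}(t_i)-v^{\nu_i}\big).
$$

Return the best pair found over all guesses.

*Analysis of the correct guess.* Take $t_i=\hat\tau^{\nu_i}$. Put $y_i=(x_i^\nu(\hat\tau^\nu))_\nu$, $d_i=y_i-\tilde y$ and $\zeta_i=[\![y_{i+1}-y_i]\!]$. Given $\nu_1,\dots,\nu_{i-1}$, the vector $y_i$ is determined and $z_i$ has mean $u(y_i)$.

Test the optimality conditions of (8) at $\tilde y^\nu$, and sum them with weights $w_\nu$. Strong monotonicity gives $\tilde{\mathcal A}(y_{i+1})^Td_{i+1}\ge\alpha[\![d_{i+1}]\!]^2$, so we obtain

$$
\frac\alpha2\Big((i+2)[\![d_{i+1}]\!]^2-i[\![d_i]\!]^2+i\zeta_i^2\Big)\le\sum_\nu w_\nu\langle u(y_{i+1})-z_i,d_{i+1}^\nu\rangle_\nu .
$$

The right-hand side equals

$$
\sum_\nu w_\nu\Big[\langle u(y_i)-z_i,d_i^\nu\rangle_\nu+\langle u(y_{i+1})-u(y_i),d_{i+1}^\nu\rangle_\nu+\langle u(y_i)-z_i,y_{i+1}^\nu-y_i^\nu\rangle_\nu\Big].
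$$

The first sum has mean zero. By (A2), both $\|d^\nu_{i+1}\|_\nu$ and $\|u(y_i)-z_i\|_\nu$ are at most $2\sqrt\omega$. Also, $\|u(y_{i+1})-u(y_i)\|\le\zeta_i$. So each of the other two sums is at most $2\sqrt\omega\,\zeta_i$.

We now use $4\sqrt\omega\,\zeta_i\le\frac{\alpha i}2\zeta_i^2+\frac{8\omega}{\alpha i}$. With $E_i=\mathbb E[\![d_i]\!]^2$, this yields $(i+2)E_{i+1}\le iE_i+16\omega/(\alpha^2i)$, and hence

$$
(i+1)(i+2)E_{i+1}\le i(i+1)E_i+32\omega/\alpha^2 .
$$

Since $E_1\le8\omega$, summation gives $E_{m+1}\le48\omega/(\alpha^2m)$.

Given $y_{m+1}$, the vector $z$ has mean $u(y_{m+1})$ and variance at most $\omega/m$. Therefore $\mathbb E\|z-u(\tilde y)\|^2\le49\omega/(\alpha^2m)$. For $m=\lceil98\cdot1024\,\omega^2/(\alpha\epsilon)^2\rceil$, Markov's inequality shows that (7) holds with probability at least $1/2$. Proposition 4.1 then gives (6). The number of programs is at most $L^{2m}\big((m+1)NL+L^{m'}\big)$. □

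### 4.2 Nonmonotone games

Without monotonicity we sample assets instead of accounts, by Maurey's argument (see Barman 2015).

**Theorem 4.3** *Let Assumption A hold. Suppose that every $Y_\nu$ lies in the unit simplex, and that the bound $\omega$ in (A2) holds on the whole simplex. A pair satisfying (6) is found deterministically by solving*

$$
NK^{O(\omega^2/\epsilon^2)}\Big(2+\frac{\bar\tau\Delta}\epsilon\Big)^{O\left((q+1)(\omega^2/\epsilon^2+1/\eta)\right)}
$$

*convex programs.*

*Proof* Set $h=\epsilon/(4\Delta)$ and $m=\lceil1024\,\omega^2/\epsilon^2\rceil$. Let $e_k$ denote the unit vectors. Apply Proposition 4.1 to each of the $K^m$ vectors

$$
z=\frac1m\sum_{i=1}^me_{k_i}-\sum_\nu w_\nu v^\nu,
$$

and return the best pair found.

Let $(\tau^*,y^*)$ solve (1), and round $\tau^*$ down to $\hat\tau$. By Proposition 2.1, $R(\hat\tau,y^*,u(y^*))\le\epsilon/4$. If the $k_i$ are drawn independently from the probability vector $\sum_\nu w_\nu y^{*\nu}$, then $\mathbb E\|z-u(y^*)\|^2\le\omega/m$. So some $z$ in the list satisfies (7) with $\tilde y=y^*$. □

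Remark 3.1 applies to both theorems, since their proofs also leave room for inexact solutions of (3). In (8), each iteration at most doubles the encoding length, up to a polynomial term, and the stated bound absorbs this factor.

## 5 Lower bounds

The randomized Gap-ETH (Dinur 2016; Manurangsi and Raghavendra 2017; see Chalermsook et al. 2017, Conjecture 2.5) concerns 3-SAT formulas with $n$ variables and $O(n)$ clauses. It asserts that, for some $c_0,\gamma_0>0$, no algorithm running in time $O(2^{c_0n})$ distinguishes the following cases with probability $2/3$:

- the formula is satisfiable;
- every assignment violates at least a fraction $\gamma_0$ of the clauses.

By the linear-size reduction of Papadimitriou and Yannakakis (1991), we may assume that each variable occurs at most $d$ times, for a constant $d$. By padding, we may also assume that there are exactly $n$ clauses, and that $n=k\ell$ for the values of $k$ and $\ell$ used below. These steps change only the constants, and we take $\gamma_0\le1$ rational.

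Call an instance *normalized* if $B=1$, $T=[0,1]^N$, $F=-S$ and $v^\nu=0$, each $Y_\nu$ is a face of the unit simplex, and all scores and diagonal entries of the $\Omega^\nu$ lie in $[0,1]$. Assumption A then holds with $q=0$ and $\bar\tau=\Delta=\omega=1$. We write $|I|$ for the input length.

**Theorem 5.1** *Assume Gap-ETH. There is a constant $\eta_0>0$ such that the following hold for normalized instances and for algorithms that succeed with probability at least $2/3$.*

*(i) For a common impact matrix, no algorithm achieves (6) with $\eta=\eta_0$ in time $(1/\epsilon)^{o(1/\epsilon)}|I|^{O(1)}$. The same holds with $p-\phi$ in place of $\mathcal N$, and hence for solving $(P_\epsilon)$ within $\eta_0$.*

*(ii) For account-specific matrices, no algorithm achieves (6) with $\eta=\eta_0$ in time $f(\epsilon)|I|^{o(1/\epsilon^2)}$, for any function $f$.*

*Proof* Both parts use the same accounts, with different impact matrices.

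*The accounts.* Split the variables into $k$ blocks of size $\ell$. Split the clauses into $M$ groups of size at most $g$. The integers $M$ and $g$, and a number $\vartheta>0$, are specified below. Put

$$
\beta=\frac{\gamma_0n}{8Mg}\le\frac18,\qquad S_0=\frac{(1-\beta)n}{Mg},\qquad\epsilon=\frac{\beta\vartheta}2,\qquad J=2^\ell .
$$

All accounts are risk neutral, and each invests in its own set of assets.

- Each block has a *selector* with budget $\beta/k$. Its assets $j=0,\dots,J-1$ correspond to the $\pm1$ assignments of the block. Asset $j$ has score $j/J$ and return $-\frac12(j/J)^2$.
- Each group has a *checker* with budget $(1-\beta)/M$. Its assets are the sets $U$ that contain at most one literal occurrence from each clause of the group. Asset $U$ has score $|U|/g$ and return $-(1+\vartheta)|U|/g$.

Averaging the assignments over the selectors' portfolios gives $\xi\in[-1,1]^n$. For a literal $l$, let $e_l$ be the corresponding signed unit vector, and put $\xi_l=e_l^T\xi$.

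For a clause $C$, let $x_C\in[0,1]$ be its checker's weight on the assets that contain a literal of $C$. The checkers contribute $\frac{1-\beta}{Mg}\sum_Cx_C$ to $S$. The selectors contribute between $0$ and $\beta$.

Call the entries of $\nabla_{y^\nu}\theta_\nu/b^\nu$ *marginal costs*. We will arrange that, everywhere on $Y$:

- (a) the impact part of each selector's marginal costs is less than $1/(4J^2)$ in absolute value;
- (b) the marginal cost of asset $U$ for checker $\nu$ is $\frac1g\sum_{l\in U}\mathrm{mc}_l$, where

$$
\big|\mathrm{mc}_l-\big(1-\tau^\nu+\vartheta(1-2\xi_l)\big)\big|\le\vartheta/2 .
$$

*Satisfiable formulas.* Fix a satisfying assignment. Give each selector the incentive $j^*/J$, where $j^*$ encodes the assignment on its block, and give each checker the incentive $1$. In equilibrium, an account holds only assets of least marginal cost.

Up to a constant and the impact part, a selector's marginal cost for asset $j$ is $(j-j^*)^2/(2J^2)$. By (a), it holds only $j^*$, so $\xi$ is the satisfying assignment. By (b), every true literal has $\mathrm{mc}_l<0$. Therefore no checker holds an asset that skips a clause. All $x_C$ equal $1$, and the optimal score is at least $S_0$.

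*Formulas far from satisfiable.* Take any $(\tau,y)\in T\times Y$, and set a variable to true when its coordinate in $\xi$ is positive. At least $\gamma_0n$ clauses are violated. All their literals have $\xi_l\le0$, so $\mathrm{mc}_l\ge\vartheta/2$ by (b).

Let $V$ be the contribution of the violated clauses to $S(y)$. Let each checker replace every asset $U$ that it holds by the asset obtained by deleting the literals of violated clauses. This does not change $\xi$, so the bound on $\mathrm{mc}_l$ holds along the whole segment of the deviation.

Integrating along the unilateral deviations gives $\mathcal N(\tau,y)\ge\vartheta V/2$. For a common impact matrix, performing them simultaneously gives $p(\tau,y)-\phi(\tau)\ge\vartheta V/2$. If either gap is at most $\epsilon$, then $V\le\beta$. Since $\gamma_0S_0=8\beta(1-\beta)\ge7\beta$, we conclude that

$$
S(y)\le\beta+(1-\gamma_0)S_0+\beta\le S_0-5\beta .
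$$

In both constructions $\beta\ge\eta_0\triangleq\gamma_0/(24d)$. An algorithm as in the statement therefore separates the two kinds of formulas.

*Construction for (i).* Take $\ell=\lfloor\frac14\log_2n\rfloor$, $M=k$ and $g=\ell$, with any grouping of the clauses. Put $c=\beta/(8d)$ and $\vartheta=c\beta/(2k)$.

Attach a vector in $\mathbb R^n$ to each asset. A selector's asset gets its assignment, extended by zeros. Asset $U$ gets $-c\sum_{l\in U}e_l$. Let $\Omega$ be the Gram matrix of these vectors divided by $\ell$. Its diagonal entries are at most $\max\{1,c^2d\}=1$.

The budget-weighted sum of the vectors held is $(\beta\xi+\zeta)/k$, where the checkers' part satisfies $\|\zeta\|_\infty\le cd$. In its marginal costs, an account counts its own holdings twice.

For a selector, the impact part is thus at most $(2\beta+cd)/k\le1/k$ in absolute value. This gives (a) for large $n$, because $J^2\le\sqrt n$. For a checker,

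$$
\mathrm{mc}_l=1+\vartheta-\tau^\nu-\frac ck\big(\beta\xi_l+e_l^T\zeta'\big),\qquad\|\zeta'\|_\infty\le2cd=\frac\beta4,
$$

which gives (b).

The instance has size polynomial in $n$, and $1/\epsilon=\Theta(n/\log n)$. A running time $(1/\epsilon)^{o(1/\epsilon)}|I|^{O(1)}$ would be $2^{o(n)}$, contradicting Gap-ETH.

*Construction for (ii).* Let $k$ be a fixed perfect square. Take $g=k$, $M=3d\ell$ and $\vartheta=\beta/(4\sqrt k)$.

A clause shares a block with fewer than $3d\ell$ other clauses. Greedy coloring therefore gives $M$ groups, possibly empty, in which no two clauses meet the same block. Each group has at most $k$ clauses, and at most three variables in any block.

The selectors have $\Omega^\nu=0$, so (a) holds. For checker $\nu$, let $\Omega^\nu$ be the Gram matrix of the following vectors, whose coordinates are the variables occurring in its group:

- a selector's asset gets one half of its assignment, restricted to these variables and extended by zeros;
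- the checker's own asset $U$ gets $-k^{-1/2}\sum_{l\in U}e_l$;
- the assets of the other checkers get $0$.

All these vectors have norm at most one. The selectors' holdings add up to $\beta\xi/(2k)$ on these coordinates. The checker's own holdings, counted twice, have coordinates at most $2b^\nu k^{-1/2}$ in absolute value. Hence

$$
\Big|\mathrm{mc}_l-\Big(1+\vartheta-\tau^\nu-\frac{\beta}{2\sqrt k}\xi_l\Big)\Big|\le2b^\nu\le\frac2M,
$$

which gives (b) for large $n$.

Here $1/\epsilon^2=\Theta(k)$ and $K\le k2^{n/k}+M4^k$. For large $n$, the instance is built in time $2^{O(n/k)}$, with an absolute constant in the exponent. A running time $f(\epsilon)|I|^{o(1/\epsilon^2)}$ would be $O(2^{c_0n})$ for a sufficiently large constant $k$, again contradicting Gap-ETH. □

**Remark 5.1** The final inequalities in both cases have slack that is inverse polynomial in $|I|$. They persist if each $\rho^\nu\Sigma^\nu$ is replaced by a sufficiently small positive multiple of the identity. Part (i) therefore also holds under the positive definiteness assumption of Cesarone et al. (2023).

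## 6 Conclusions

With a common impact matrix, capped incentives and a fixed number of budget constraints, the relaxed bilevel ESG problem can be solved globally within a prescribed additive error. The exponential part of the cost depends on the accuracy, the scale of the data and the number of budget constraints, but not on the numbers of accounts and assets. Under Gap-ETH, its dependence on the tolerance is optimal up to a constant in the exponent.

For $\epsilon$-equilibria, this independence of the dimension extends to monotone games without a potential or a unique equilibrium. Under Gap-ETH it fails for nonmonotone games, where the optimal exponent is of order $1/\epsilon^2$.

We have not determined the best exponent for monotone games, which lies between $1/\epsilon$ and $1/\epsilon^4$. Nonsymmetric impact matrices, and the use of pilot prices to initialize local methods, also remain to be studied.

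## References

Ageev AA, Sviridenko MI (2004) Pipage rounding: a new method of constructing algorithms with proven performance guarantee. J Comb Optim 8:307–328

Arora S, Karger D, Karpinski M (1999) Polynomial time approximation schemes for dense instances of NP-hard problems. J Comput Syst Sci 58:193–210

Arora S, Lund C, Motwani R, Sudan M, Szegedy M (1998) Proof verification and the hardness of approximation problems. J ACM 45:501–555

Aubin JP, Ekeland I (1976) Estimates of the duality gap in nonconvex optimization. Math Oper Res 1:225–245

Barman S (2015) Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carathéodory's theorem. In: Proceedings of STOC

Bonnans JF, Liu K, Oudjane N, Pfeiffer L, Wan C (2023) Large-scale nonconvex optimization: randomization, gap estimation, and numerical resolution. SIAM J Optim 33. arXiv:2204.02366

Bousquet O, Elisseeff A (2002) Stability and generalization. J Mach Learn Res 2:499–526

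Cesarone F, Lampariello L, Merolla D, Ricci JM, Sagratella S, Sasso VG (2023) A bilevel approach to ESG multi-portfolio selection. Comput Manag Sci 20

Chalermsook P, Cygan M, Kortsarz G, Laekhanukit B, Manurangsi P, Nanongkai D, Trevisan L (2017) From Gap-ETH to FPT-inapproximability: clique, dominating set, and more. arXiv:1708.04218

Cummings R, Kearns M, Roth A, Wu ZS (2015) Privacy and truthful equilibrium selection for aggregative games. In: Proceedings of WINE. arXiv:1407.7740

Dinur I (2016) Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128

Dütting P, Roughgarden T, Talgam-Cohen I (2021) The complexity of contracts. SIAM J Comput 50:211–254

Grontas PD, Belgioioso G, Cenedese C, Fochesato M, Lygeros J, Dörfler F (2023) BIG Hype: best intervention in games via distributed hypergradient descent. arXiv:2303.01101

Grötschel M, Lovász L, Schrijver A (1988) Geometric algorithms and combinatorial optimization. Springer, Berlin

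Javaudin L, Araldo A, de Palma A (2022) Large-scale allocation of personalized incentives. arXiv:2210.00463

Kearns M, Mansour Y (2002) Efficient Nash computation in large population games with bounded influence. In: Proceedings of UAI

Lampariello L, Neumann C, Ricci JM, Sagratella S, Stein O (2021) Equilibrium selection for multi-portfolio optimization. Eur J Oper Res 295:363–373

Lipton RJ, Markakis E, Mehta A (2003) Playing large games using simple strategies. In: Proceedings of EC

Manurangsi P, Raghavendra P (2017) A birthday repetition theorem and complexity of approximating dense CSPs. In: Proceedings of ICALP

Nemirovski A, Juditsky A, Lan G, Shapiro A (2009) Robust stochastic approximation approach to stochastic programming. SIAM J Optim 19:1574–1609

O'Cinneide C, Scherer B, Xu X (2006) Pooling trades in a quantitative investment process. J Portfolio Manag 32(4):33–43

Papadimitriou CH, Yannakakis M (1991) Optimization, approximation, and complexity classes. J Comput Syst Sci 43:425–440

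Shalev-Shwartz S, Shamir O, Srebro N, Sridharan K (2010) Learnability, stability and uniform convergence. J Mach Learn Res 11:2635–2670

Yang Y, Rubio F, Scutari G, Palomar DP (2013) Multi-portfolio optimization: a potential game approach. IEEE Trans Signal Process 61:5590–5602
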